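# A Sum Rule for the Scaling Parameters of Spatially Coupled LDPC Codes With Polylogarithmic Coupling Width Over the Binary Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**—Scaling laws for spatially coupled low-density parity-check codes over the binary erasure channel model each decoding wave by an Ornstein-Uhlenbeck process with three separately estimated constants $\gamma,\nu,\theta$. We ask whether these constants are independent. We consider terminated regular ensembles with smoothing and variable node degree at least three. The coupling width and chain length are polylogarithmic in the component length, and the channel lies in the critical window around the threshold. We prove that, under parallel peeling, the rescaled numbers of degree-one check nodes in the two waves converge to independent stationary Gaussian processes stopped at zero. Their covariance is an explicit integral of the density evolution profile. With $1/\theta$ defined as the correlation time, it satisfies $2\nu/(\theta\gamma^2)=p\sigma^2$, where $p$ and $\sigma^2$ are closed-form constants of the *uncoupled* ensemble. Published estimates for semi-structured ensembles, which the proof does not cover, satisfy this identity to about 6%.

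## I. Introduction

Spatially coupled low-density parity-check (SC-LDPC) codes [1], [2] approach the maximum-a-posteriori (MAP) threshold of the uncoupled ensemble under belief propagation (BP) decoding [3]. Their finite-length performance over the binary erasure channel (BEC) is predicted by following the number of degree-one check nodes (CNs) during peeling decoding. For uncoupled ensembles this approach was introduced in [4]. There, the covariance evolution has an analytical solution [5], and a refined law was proved for random hypergraphs in [6].

For coupled ensembles, Olmos and Urbanke [7] modeled the steady state of the decoder by an Ornstein-Uhlenbeck process. Sokolovskii, Brännström, and Graell i Amat [8] obtained much better predictions with two independent processes, one per decoding wave. Their model underlies the later laws for window decoding and limited iterations [9], [10]; see the survey [11]. It requires an expectation constant $\gamma$, a variance constant $\nu$, and a correlation decay constant $\theta$. El-Khatib and Macris [12] related $\gamma$ to the speed of the wave. The other two come from numerical covariance evolution or from simulation, and an analytical treatment of higher moments was left open in [13].

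In this paper, we ask whether the three constants of a single wave are independent. We show that, for polylogarithmic coupling width and in the critical window, they are tied together by a sum rule. Its right-hand side involves only the uncoupled ensemble at its MAP threshold. That ensemble thus determines the long-range fluctuations of the wave, in addition to its threshold.

To obtain the rule, we derive the limit of the decoding process and of its first hit time, with explicit covariance. To our knowledge, neither the explicit limit nor the sum rule was known, even heuristically.

The proof uses random labels in the manner of Sellke [14] and of Janson and Luczak [15]. It also uses the idea of stability of fronts up to translation [16], and a deconvolution argument akin to de-Poissonization.

## II. Preliminaries

We consider the terminated ensemble with smoothing parameter $w$ of [3], with $3\le d_v<d_c$. Each position $i\in[1,L]$, with $L$ even, holds $N$ variable nodes (VNs). Each offset vector $(j_1,\dots,j_{d_v})\in\{0,\dots,w-1\}^{d_v}$ is assigned to $N/w^{d_v}$ of them, whose sockets point to positions $i+j_1,\dots,i+j_{d_v}$. Each position $u\in[1,L+w-1]$ holds $d_vN/d_c$ CNs. Both ratios are assumed to be integers. We place known dummy VNs outside $[1,L]$ and match the $d_vN$ VN and CN sockets at each $u$ uniformly at random. We write $n=Nw$.

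We use parallel peeling, which resolves all degree-one CNs in each iteration and recovers the same bits as BP [13]. The left half of the chain ($j=1$) consists of the positions up to $L/2$, and the right half ($j=2$) is its mirror image.

Let $n\tau^{(j)}(t)$ be the number of VNs of half $j$ recovered in $t$ iterations. The *first hit time* $\tau_0^{(j)}$ is the final value of $\tau^{(j)}(t)$. It is the same for every peeling schedule. Let $nr_1^{(j)}(\tau)$ be the number of degree-one CNs in half $j$ at the first $t$ with $\tau^{(j)}(t)\ge\tau$, and zero if there is no such $t$.

Uncoupled density evolution iterates $x=\epsilon y^{d_v-1}$ and $y=g(x)\triangleq1-(1-x)^{d_c-1}$. Its fixed points are the stationary points of
$$U(x,y;\epsilon)=xy-\frac{\epsilon}{d_v}y^{d_v}-\int_0^xg .$$
The MAP threshold $\epsilon^*$ is the parameter at which $U$ vanishes at the largest fixed point $(x_*,y_*)\neq(0,0)$ [17]. With $p\triangleq x_*y_*$ and $J(x)\triangleq\int_0^xag'(a)\,da$, this condition reads
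$$d_vJ(x_*)=p.\tag{1}$$
Since $xg'/g$ is decreasing, the iteration is strictly concave in $\ln y$. Hence at $\epsilon^*$ it has exactly three fixed points $0<y_\circ<y_*$. Its slope at $y_*$ is less than one, and $U>0$ at $y_\circ$.

### A. Finite-Length Scaling of SC-LDPC Ensembles in [7], [8]

The model in [8] takes the steady state of each wave to be Gaussian with
$$\mathbb E[r_1(\tau)]\approx\gamma(\epsilon^*-\epsilon),\qquad \operatorname{Cov}[r_1(\tau),r_1(\tau')]\approx\frac\nu n e^{-\theta|\tau-\tau'|}.\tag{2}$$
The total first hit time is then approximated by a shifted Erlang variable of shape $2$ and scale
$$\mu_0=\frac{\sqrt{2\pi}}\theta\int_0^{\gamma\sqrt{n/\nu}(\epsilon^*-\epsilon)}\Phi(a)e^{a^2/2}da,\tag{3}$$
where $\Phi$ is the Gaussian distribution function. In [7], [8], counts are normalized by $N$ instead of $n$. The ratio $\nu/(\theta\gamma^2)$ is unaffected by this choice.

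## III. Scaling Limit and Sum Rule

### A. Decoding Process as Two Independent Gaussian Processes

Let $(X,Y)$ be the stationary profile of continuous density evolution,
$$Y=g(X),\qquad X(a)=\epsilon^*\!\int_0^1\!\Big(\int_0^1Y(a-b+b')\,db'\Big)^{d_v-1}db,\tag{4}$$
where $Y$ increases from $0$ to $y_*$. Such profiles were studied in [18]; we use the one constructed in Lemma 3.

Let $P(a)=\epsilon^*\prod_{k=1}^{d_v}Y(a+\omega_k)$, with $\omega_k$ independent and uniform on $[0,1]$. A subscript $s$ denotes translation, as in $Y_s(a)=Y(a-s)$. Define
$$\gamma=\frac{p^2}{d_v\epsilon^*\int X'Y'}$$
and, for $s\ge0$,
$$\Gamma(\pm s)=\Big(\frac{\epsilon^*}p\Big)^2\int_{\mathbb R}\Big[d_vY'(XY)'_s-d_vd_c(1-Y)X'X_sY'_s-\mathbb E[P'P'_s]\Big].\tag{5}$$

**Theorem 1.** *Fix $3\le d_v<d_c$, a constant $K$, and $z\in\mathbb R$. Let $N\to\infty$ with*
$$w\ge\ln^2N,\qquad w\ln^3N\le L\le\ln^KN,\qquad\epsilon=\epsilon^*-z/\sqrt n .$$
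*Then $\Gamma$ is the covariance of a continuous centered stationary Gaussian process. Let $G_1,G_2$ be independent copies of it, and let $T_j=\inf\{s\ge0:G_j(s)\ge z\}$. There are deterministic $\alpha_N$ such that, jointly for $j=1,2$,*
$$\tau_0^{(j)}-\alpha_N\Rightarrow pT_j,\qquad \sqrt n\,r_1^{(j)}(\alpha_N+ps)\Rightarrow\gamma\big(z-G_j(s)\big)\mathbf 1\{s<T_j\}.$$
*The second convergence holds in the uniform topology on compact subsets of $s>0$.*

The proof is given in Section IV.

### B. Relation Between the Scaling Parameters

Comparing Theorem 1 with (2), we set
$$\nu=\gamma^2\Gamma(0),\qquad\frac1\theta=p\int_0^\infty\frac{\Gamma(s)}{\Gamma(0)}ds,\qquad\theta_0=-\frac{\Gamma'(0^+)}{p\,\Gamma(0)}.$$
For an exponential covariance, $\theta$ and $\theta_0$ both equal the constant in (2). We do not assume that $\Gamma$ is exponential, so we keep them apart. Let
$$v(x)=x(1-x)-2xq+\frac{q(1-q)}{d_c},\qquad q=(1-x)^{d_c},$$
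$$\sigma^2=(\epsilon^*/p)^2\big[d_vv(x_*)-(d_v-1)p(1-p)\big].\tag{6}$$
Note that $d_cv(x)$ is the variance of $(k-1)^+$ for $k\sim\operatorname{Bin}(d_c,x)$.

**Theorem 2 (Sum rule).** *The covariance in Theorem 1 satisfies $\int_{\mathbb R}\Gamma=\sigma^2>0$. Equivalently,*
$$\frac{2\nu}{\theta\gamma^2}=p\,\sigma^2.\tag{7}$$
*Moreover, $\Gamma'(0^+)=-\frac{d_v}2(\epsilon^*/p)^2\int|g''(X)|X'^3<0$.*

*Proof:* Integrating (5) over $s$ gives
$$\Big(\frac p{\epsilon^*}\Big)^2\int_{\mathbb R}\Gamma=2d_v\int_0^{x_*}\big[xgg'-d_c(1-g)J\big]dx-p^2 .$$
We have $J=xg-x+(1-q)/d_c$ and
$$(1-x)g'=(d_c-1)(1-g).\tag{8}$$
Differentiation then shows that $v-xg(1-xg)+J$ is a primitive of twice the integrand. It vanishes at zero, so (1) yields (6).

Next we show positivity. Projecting $(k-1)^+$ on $k$ gives $v\ge x(1-x)g^2$. The bracket in (6) is therefore at least $p[1-p-d_v(1-y_*)]$. Stability of $y_*$ and convexity give
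$$d_v-1<\frac{g(x_*)}{x_*g'(x_*)}=\frac1{d_c-1}\sum_{i=0}^{d_c-2}(1-x_*)^{-i}\le\frac12\Big(1+\frac{1-x_*}{1-y_*}\Big).$$
Hence $1-p\ge1-x_*>(2d_v-3)(1-y_*)\ge d_v(1-y_*)$.

For the derivative, the last term of (5) is smooth and even in $s$, and contributes nothing. Integration by parts gives
$$\int Y'(XY)''=\int\big(g'^2-\tfrac12gg''\big)X'^3,\qquad\int(1-X)Y'(XY')'=\tfrac12\int g'^2X'^3 .$$
The claim follows from (8) and $\frac{d_c-2}{d_c-1}g'^2=-(1-g)g''$. ∎

The constant $\sigma^2$ has the following meaning, proved in Section IV-E.

**Proposition 1.** *Consider the uncoupled $(d_v,d_c)$ ensemble of length $N$ at $\epsilon=\epsilon^*-z/\sqrt N$. The probability that peeling leaves more VNs than CNs tends to $\Phi(-z/\sigma)$.*

MAP decoding fails on this event. Thus $\sigma^2$ is the dispersion of the counting bound that locates the MAP threshold.

Heuristically, (7) is a conservation law. Peeling removes one CN per VN, except when two degree-one CNs point to the same VN. Such coincidences occur at a rate proportional to $r_1$. Hence $\int r_1d\tau$ measures the surplus of CNs in the stretch that the wave has crossed.

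### C. The Erlang Law

**Corollary 1.** *Let $T_1,T_2$ be the limits in Theorem 1, and let $\mu_0$ be given by (3) with $\theta_0$ in place of $\theta$. As $z\to\infty$, $p(T_1+T_2)/\mu_0$ converges to the standard Erlang law of shape $2$.*

*Proof:* Consider a standardized stationary Gaussian process whose correlation is $1-\kappa|s|+o(s)$ at zero, with $\kappa>0$, and $o(1/\ln s)$ at infinity. By Pickands' theorem [19, Ch. 12], its first passage time over level $a$, multiplied by $\kappa ae^{-a^2/2}/\sqrt{2\pi}$, tends to a standard exponential variable as $a\to\infty$. Here $\Gamma$ decays exponentially by Lemma 3, $\kappa=p\theta_0$, and $a=z/\sqrt{\Gamma(0)}$. The integral in (3) is asymptotic to $e^{a^2/2}/a$. ∎

## IV. Derivation of the Scaling Limit

We write $c,C$ for positive constants and $\|\cdot\|$ for the supremum norm, and set $m=\lceil\ln^2N\rceil$. The notation $\tilde O$ hides powers of $\ln N$. A term is *negligible* if it is $O(N^{-k})$ for every $k$, and $\doteq$ denotes equality up to such terms. We write $o^*$ for a term that is $O(N^{-1/2}\ln^{-k}N)$ for every $k$.

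For a sequence $y$ on $\mathbb Z$, let
$$\bar y_i=\frac1w\sum_{j=0}^{w-1}y_{i+j},\qquad f_\epsilon(y)_u=\frac\epsilon w\sum_{i=u-w+1}^u\bar y_i^{\,d_v-1},\qquad F_\epsilon=g\circ f_\epsilon .$$
The terminated maps $f^{\mathsf T}_\epsilon$ and $F^{\mathsf T}_\epsilon$ keep only the terms with $1\le i\le L$. We omit the subscript when $\epsilon=\epsilon^*$.

### A. An Exact Recursion at Finite Length

Give every VN and every socket an independent uniform label in $[0,1]$. A VN of the chain is erased if its own label is below the channel parameter. We allow this parameter, $\epsilon_t$, to decrease with the iteration $t$, by a rule that depends only on the course of decoding.

We build the graph while decoding. Initially $x_u=y_u=1$ at all CN positions, and $y_u=0$ elsewhere. Iteration $t=0,1,\dots$ has two steps, with sockets taken in a fixed order.

1. Each unmatched socket of a known VN is matched to the unmatched CN socket of largest label at its position $u$, and $x_u$ is set to that label. The result is $x^t$.
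2. Each socket that is the only unmatched one of its CN is matched to the unmatched VN socket of largest label at its position $u$, and $y_u$ is set to that label. The VNs reached become known. If no unmatched socket remains at $u$, we set $y_u=0$. The result is $y^{t+1}$.

At the end, the remaining sockets are matched as in step 1.

Let $D=d_vN$. Let $D\hat V_u(y,\epsilon)$ count the sockets at $u$ of those erased VNs whose socket labels are all below the corresponding entries of $y$. Let $D\hat B_u(x)$ count the labels below $x$ in those CNs at $u$ that have at least two such labels. The means of $\hat V_u$ and $\hat B_u$ are $y_uf^{\mathsf T}_\epsilon(y)_u$ and $xg(x)$.

**Lemma 1.** *The graph has the law of the ensemble and is independent of the VN labels. There are independent functions $\hat E_u$, each the empirical distribution function of $D$ independent uniform variables, such that*
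$$\hat E_u(x_u^ty_u^t)=\hat V_u(y^t,\epsilon_t),\qquad\hat E_u(x_u^ty_u^{t+1})=\hat B_u(x_u^t).\tag{9}$$
*The number of degree-one CNs at $u$ is $D$ times the difference of these two quantities. The $\hat E_u$ are independent of the graph and the VN labels jointly.*

*Proof:* Condition on the VN labels, the pairs matched so far, and the maxima used. By induction, the labels of the unmatched CN and VN sockets at $u$ are independent and uniform on $[0,x_u)$ and $[0,y_u)$, respectively.

Suppose $k$ pairs remain at $u$. The next partner chosen there is uniform. Independently, $x_uy_u$ is multiplied by a factor distributed as the maximum of $k$ uniform variables. This holds in both steps, and the order of the steps does not depend on the factors. The successive products are thus the order statistics of $D$ uniform variables, with the stated independence.

Let $\hat E_u(e)$ be the fraction of these variables below $e$. Then $D\hat E_u(x_uy_u)$ is always the number of unmatched pairs at $u$. After step 1, the unmatched VN sockets are those counted by $\hat V_u$. After step 2, the unmatched CN sockets are those counted by $\hat B_u$. ∎

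Let $\hat H$ be any of $\hat V_u,\hat B_u,\hat E_u$, or the fraction of VNs at a given position that meet the condition defining $\hat V$. Let $H$ be its mean. Each $\hat H$ is a monotone sum of independent terms and has at most $2w$ arguments. Bernstein's inequality and a union bound over a grid of mesh $N^{-2}$ show that, with probability $1-o(1)$, uniformly in all arguments,
$$\big|\sqrt{\hat H}-\sqrt H\big|=\tilde O(N^{-1/2}),\qquad\big|(\hat H-H)(a)-(\hat H-H)(b)\big|=\tilde O\Big(\sqrt{\tfrac{\|a-b\|}N}+\tfrac1N\Big).\tag{10}$$
A first moment bound gives $\hat B_u(N^{-1/2}/L)=0$ for all $u$ with probability $1-O(1/L)$. All pathwise estimates below are made on these events.

**Lemma 2.** *The noise $\eta^t\triangleq y^{t+1}-F^{\mathsf T}_{\epsilon_t}(y^t)$ satisfies $\sup_t\|\eta^t\|=\tilde O(N^{-1/2})$.*

*Proof:* Fix $u$ and write $f^t=f^{\mathsf T}_{\epsilon_t}(y^t)_u$. If $\hat B(x^t)=0$, then $y^{t+1}=0$ and $x^t=\tilde O(N^{-1/2})$ by (10). Otherwise $x^t\ge N^{-1/2}/L$, and (9) and (10) give $|\sqrt{y^{t+1}}-\sqrt{g(x^t)}|=\tilde O((Nx^t)^{-1/2})$. Since $x\le g(x)\le d_cx$, in both cases
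$$y^{t+1}=g(x^t)+\tilde O(N^{-1/2}),\qquad x^t\le y^t+\tilde O(N^{-1/2}).$$
If $y^t\ge N^{-1/2}$, the first identity in (9) similarly gives $x^t=f^t+\tilde O(N^{-1/2})$, which proves the claim. If not, let $t'<t$ be the last iteration with $y^{t'}\ge N^{-1/2}$. Then $g(f^t)\le g(f^{t'})\le y^{t'+1}+\tilde O(N^{-1/2})$, so both $g(f^t)$ and $y^{t+1}$ are $\tilde O(N^{-1/2})$. ∎

### B. The Wave Profile

We use $\bar y,f,F$ also for the continuous maps in (4). Let $f^+$ be $f$ with $\bar y(a)$ replaced by zero for $a<0$.

**Lemma 3.** *Let $Y^0=1$ and $Y^{t+1}=g(f^+(Y^t))$. Along a subsequence there are $s_t\to\infty$ such that $Y^t(\cdot+s_t)$ converges uniformly to a solution $Y$ of (4) with limits $0$ and $y_*$. All derivatives of $Y$ are bounded, and $Y'$ is positive and decays exponentially.*

*Proof:* The $Y^t$ are uniformly Lipschitz, nondecreasing in space, and nonincreasing in $t$. Also $Y^t(\infty)\to y_*$. For nondecreasing Lipschitz $y$ and $x=f^+(y)$, integration by parts gives
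$$\int(y-g(x))\,dx=U(x(\infty),y(\infty);\epsilon^*)+\frac{\epsilon^*}{d_v}\bar y(0)^{d_v}.\tag{11}$$
Apply this to the fixed point $\lim_tY^t$. Since $U\ge0$ at uncoupled fixed points, $\bar y(0)=0$. A fixed point that vanishes up to $a\ge1$ vanishes up to $a+1$, so $Y^t\to0$ pointwise.

Fix a level in $(y_\circ,y_*)$ and let $Y^t$ attain it at $s_t$, so that $s_t\to\infty$. Take a locally uniform subsequential limit $Y$ of $Y^t(\cdot+s_t)$, and let $X=f(Y)$. Then $Y\ge g(X)$, so $Y$ is not constant. By (11), $\int(Y-g(X))\,dX=0$.

Wherever $X'>0$ we therefore have $Y=g(X)$ and $Y'>0$. This makes $X'$ positive within distance one, and hence everywhere. Integration by parts now shows that $U$ has equal values at the two limits of $Y$, which must be $0$ and $y_*$. Monotonicity makes the convergence uniform. The derivative bounds follow from (4) and the fact that $F$ contracts near the constants $0$ and $y_*$. ∎

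We need a lattice profile accurate far beyond order $N^{-1/2}$. For a function $\phi$, we now write $\phi_s$ for the sequence $(\phi(u/w-s))_u$.

**Lemma 4.** *For large $N$ there is a function $\phi\ge0$ with the following properties, uniformly in $s$. Here $\xi=g^{-1}(\phi)$, and $A_s$ is the Jacobian of $F$ at $\phi_s$.*

*(a) $\phi\to Y$ and $\phi'\to Y'$ uniformly, and $\phi''$ is bounded. The relation $f(\phi_s)\doteq\xi_s$ holds and may be differentiated in $s$. Hence $F(\phi_s)\doteq\phi_s$ and $A_s\phi'_s\doteq\phi'_s$.*

*(b) There is a constant $m_0$ such that every bounded $\zeta$ satisfies $\|A_s^{m_0}\zeta-\kappa\phi_s'\|\le\|\zeta\|/8$ for some $|\kappa|\le C\|\zeta\|$.*

*(c) Up to negligible terms, $\phi'\ge0$ and $|\phi(a)-y_*\mathbf 1\{a>0\}|+|\phi'(a)|\le Ce^{-c|a|}$, and for $a\le0$,*
$$c\,\phi(a+\tfrac12)^{d_v-1}\le\phi(a)\le C\phi(a+1)^2,\qquad c(3/2)^{|a|}\phi(a)\le\phi'(a)\le\tilde O(\phi(a)).$$

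*Proof: Spectral gap.* Let $A=g'(X)f'(Y)$ act on $L^\infty(\mathbb R)$. The kernel of $f'(Y)$ is symmetric, continuous, and positive for $|a-b|<1$. Thus $AY'=Y'$ and $\int X'A\zeta=\int X'\zeta$.

Outside a compact set, the row integrals of $A$ are bounded by a constant less than one. So $A$ is a compact operator plus a strict contraction, and any spectral value $\lambda$ with $|\lambda|\ge1$ is an eigenvalue. For an eigenfunction $\zeta$, integrating $|\lambda||\zeta|\le A|\zeta|$ against $X'$ forces equality. Hence $\zeta$ has constant phase and $\int X'\zeta\ne0$. It follows that $A$ has spectral radius less than one on $\{\zeta:\int X'\zeta=0\}$.

Identify sequences with step functions. The Jacobian at a sequence within $o(1)$ of the samples of $Y_s$ is then within $o(1)$ of the translate of $A$ in operator norm. Thus (b) follows from (a).

*Construction.* Consider the equations
$$F_\epsilon(y)=y,\qquad\frac1w\sum_ue^{-(u/w-s)^2}y_u=\int e^{-a^2}Y(a)\,da$$
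for $(y,\epsilon)\in\ell^\infty\times\mathbb C$. For real $s$, the samples of $Y_s$ together with $\epsilon^*$ solve them up to $O(1/w)$. The linearization has a uniformly bounded inverse, by the spectral gap and because $\int X'\partial_\epsilon F>0$ and $\int e^{-a^2}Y'>0$.

The implicit function theorem gives a locally unique solution $(y(s),\epsilon(s))$, bounded and analytic in a strip $|\operatorname{Im}s|<c$ independent of $w$. By uniqueness, $y(s)=\phi_s$ for a single function $\phi=Y+O(1/w)$, and $\epsilon(s)$ has period $1/w$. Its Fourier series then shows that $\epsilon(s)-\epsilon_w$ and $\epsilon'(s)$ are $O(e^{-cw})$ for a constant $\epsilon_w$. These terms are negligible. Cauchy's estimates bound the derivatives of $\phi$, and interpolation gives $\phi'\to Y'$.

The supremum $\delta=o(1)$ of the negative part of $\phi$ satisfies $\delta\le C\delta^2$, so $\phi\ge0$. Contraction near the two stable constants shows that $\phi$ decays doubly exponentially on the left. On the right it approaches the largest uncoupled fixed point for $\epsilon_w$ exponentially, up to negligible terms. Interpolation gives the decay of $\phi'$.

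Now evaluate $\int_{-w}^w\xi\,d\phi$ once from $\phi=g(\xi)$ and once from $\xi_s\doteq f_{\epsilon_w}(\phi_s)$. The comparison shows that $U\doteq0$ at the largest fixed point for $\epsilon_w$. The derivative of this value of $U$ in $\epsilon$ is $-y_*^{d_v}/d_v\ne0$ at $\epsilon^*$. Hence $\epsilon_w\doteq\epsilon^*$, which proves (a).

*Tails.* Choose $a_0$ so that the row sums of $A_s\geq0$ are at most a constant less than one for $|a|>a_0$, where $a=u/w-s$. On either tail, a bounded $\zeta$ with $\zeta\ge A_s\zeta$ and nonnegative boundary values is nonnegative, as one sees by taking its infimum. This principle tolerates negligible errors. Applied to $\phi'$, it gives $\phi'\ge0$.

For $a<-a_0$ and $a_0$ large, $A_s\phi_s=(d_v-1)fg'(f)\ge\frac32\phi_s$, where $f=f(\phi_s)$. The range of $A_s$ in $a$ is less than one, so $(3/2)^{-a}\phi$ is a subsolution there. Applying the principle to $\phi'-c(3/2)^{-a}\phi$ gives the lower bound on $\phi'$.

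For the upper bound, approximate $\phi$ on $[a-c,a]$ by its Taylor polynomial of degree $m$, with negligible error. Markov's inequality for polynomials gives $\phi'(a)\le Cm^2\phi(a)$. The two bounds on $\phi(a)$ follow from monotonicity and the fixed-point equation. ∎

### C. Motion of the Waves

Choose $\varrho=N^{-1/2}\ln^{K'}N$ with $K'\ge1$ so large that $\|\eta^t\|=o(\varrho)$. We assume that $\delta_t\triangleq\epsilon^*-\epsilon_t$ satisfies $|\delta_t|\le\varrho$. We describe the left wave; the right one is symmetric. Put
$$\Delta^t=y^t-y^{t+1}\ge0,\qquad\langle a,b\rangle=\frac1w\sum_{|u|\le L/2}a_ub_u.$$

The influence of the termination is measured by the seminorm
$$\beta(y)=\Big(\frac1w\sum_{-w<i\le0}|\bar y_i|^{d_v}\Big)^{1/d_v},\qquad\beta_t=\beta(y^t).$$
Define $s_N$ by $\phi(1-1/w-s_N)^{d_v}=N^{-1/2}$. By Lemma 4(c), $s_N=\Theta(\ln\ln N)$, and $\phi'/\phi\ge\ln^cN$ within any fixed distance of $-s_N$. Also, $\beta(\phi_s)$ is within a factor $w^2$ of $\phi(1-1/w-s)$, up to negligible terms. Hence, for each fixed $h>0$,
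$$\sqrt N\beta(\phi_s)^{d_v}\ge e^{\ln^cN}\ \text{ if } s\le s_N-h,\qquad\sqrt N\beta(\phi_s)^{d_v}\le e^{-\ln^cN}\ \text{ if }s\ge s_N+h.\tag{12}$$
Thus the steady state begins sharply at $s_N$. Lemma 4(c) also gives $\beta(\phi_s)\le N^{-c}$ for $s\ge s_N-3$.

**Lemma 5.** *There are positions $s_t$, with $s_t<s_N-1$ for $t\le2m$, such that the following holds for $t\ge m$ until either wave reaches $L/(8w)$. With $\chi_t=\beta_t^{d_v-1}+\varrho$ and $s=s_t$,*
$$\max_{u\le2L/3}|(y^t-\phi_s)_u|+|s_{t+1}-s_t|\le C\chi_t,\tag{13}$$
$$\langle\xi'_s,\Delta^t\rangle=\langle\xi_s,\phi'_s\rangle\frac{\delta_t}{\epsilon^*}+b_t-\langle\xi'_s,\eta^t\rangle+\tilde O(1/N),\tag{14}$$
*where $c\beta_t^{d_v}\le b_t\le\tilde O(\beta_t^{d_v})$.*

*Proof:* Let $\check y^t$ be $y^t$ with the entries beyond $2L/3$ replaced by $y_*$, and let $d_t=\|\check y^t-\phi_{s_t}\|$. Fix a small $\iota>0$. By Lemmas 2 and 3, there are constants $t_0$ and $s_{t_0}$ such that $d_{t_0},\beta_{t_0}\le\iota$ for large $N$.

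While $d_t=O(\iota)$ for both waves, the recursion contracts toward $y_*$ on $[L/4,3L/4]$. Near $2L/3$ we then have $y^t_u-y_*=O(\varrho+\iota\lambda^{t-t_0})$ for some $\lambda<1$, and we may assume $\lambda^{m_0}\ge3/4$. By Hölder's inequality, the left termination changes $F(y^t)$ by $O(\beta_t^{d_v-1})$. Therefore
$$\check y^{t+1}=F(\check y^t)+O(\hat\chi_t),\qquad\hat\chi_t\triangleq\chi_t+\iota\lambda^{t-t_0},$$
and $\hat\chi_t$ is nonincreasing.

We update the position every $m_0$ iterations by $s_{t+m_0}=s_t-\kappa$, with $\kappa$ from Lemma 4(b) for $\zeta=\check y^t-\phi_{s_t}$. Taylor expansion gives $d_{t+m_0}\le d_t/4+C_1\hat\chi_t$, with $C_1\ge1$ independent of $\iota$.

Suppose $d_t\le4C_1\hat\chi_t$, as holds at $t_0$. Then $\beta_t-\beta_{t+m_0}=O(\hat\chi_t)$. Since $\beta_t\le\iota$, this implies $\hat\chi_{t+m_0}\ge\hat\chi_t/2$ for small $\iota$, and hence $d_{t+m_0}\le4C_1\hat\chi_{t+m_0}$. By induction $d_t=O(\hat\chi_t)=O(\iota)$ throughout, which gives (13).

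The steps of $s_t$ are at most one, so reaching $s_N-3$ takes a number of iterations tending to infinity. Above $s_N-3$, the steps are $O(N^{-c}+\lambda^{t-t_0})$ because $\beta_t\le\beta(\phi_{s_t})+d_t$. Hence $s_t<s_N-1$ for $t\le2m$.

For (14), write $y=y^t$ and pair the decomposition
$$\Delta^t=[y-F(y)]+[F(y)-F_{\epsilon_t}(y)]+[F_{\epsilon_t}(y)-F^{\mathsf T}_{\epsilon_t}(y)]-\eta^t$$
with $\xi'_s$. Symmetry of the Jacobian of $f$ gives $\langle\xi_s',A_s\zeta\rangle\doteq\langle\xi'_s,\zeta\rangle$, so the first bracket contributes $O(\chi_t^2)$. The second contributes $\langle\xi_s,\phi_s'\rangle\delta_t/\epsilon^*+O(\chi_t^2)$.

The third contributes an amount within constant factors of $\frac1w\sum_{-w<i\le0}\bar y_i^{\,d_v-1}(\overline{\xi_s'})_i$, up to negligible terms. By Lemma 4(c) and (13), it lies between $c\beta_t^{d_v}-O(\chi_t^2)$ and $\tilde O(\beta_t^{d_v}+\chi_t^2)$. Finally, $\chi_t^2\le2\iota\beta_t^{d_v}+2\varrho^2$ because $d_v\ge3$. For small $\iota$, the errors are absorbed into $b_t$ and $\tilde O(1/N)$. ∎

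By (13), $\beta_t$ and $\beta(\phi_{s_t})$ agree up to constant factors and $O(\varrho)$. Thus (12) also applies to $\beta_t$. Define
$$\bar\tau(s)=\frac{\epsilon^*}w\sum_{i=1}^{L/2}\Big(1-(\overline{\phi_s})_i^{\,d_v}\Big),\qquad\alpha_N=\bar\tau(s_N).$$
Fix $S>0$ and let $I=[s_N-1,s_N+S+2]$. On $I$ we have $\bar\tau'\to p$ uniformly.

For $s\in I$, let $\mathsf V_u,\mathsf B_u,\mathsf E_u$ be the deviations of $\hat V_u,\hat B_u,\hat E_u$ from their means at the deterministic arguments $(\phi_s,\epsilon^*)$, $(\xi_s)_u$, and $(e_s)_u$, where $e=\xi\phi$. Set
$$(W_V,W_B,W_E)(s)=\frac{d_v\sqrt n}w\sum_{u=1}^{L/2}\Big(\frac{\phi'_s}{\phi_s}\mathsf V,\ \frac{\xi_s'}{\xi_s}\mathsf B,\ \frac{e_s'}{e_s}\mathsf E\Big)_u,$$
$$G_N(s-s_N)=\frac{\epsilon^*}p\,(W_V+W_B-W_E)(s).\tag{15}$$
By Lemma 4(c), $(\phi_s)_u\ge N^{-C}$ in these sums, so all the ratios are $\tilde O(1)$.

**Lemma 6.** *In the setting of Lemma 5, if $s=s_t\in I$, then $\tau(t)=\bar\tau(s)+O(N^{-c})$ and*
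$$d_v\langle\xi'_s,\eta^t\rangle=\frac p{\epsilon^*\sqrt n}G_N(s-s_N)+o^*.\tag{16}$$
*If also $s\ge s_N+h$ and $\epsilon_{t-m}=\epsilon_t$, then at iteration $t$*
$$r_1=\gamma_N(s)\delta_t-(\gamma+o(1))\frac{G_N(s-s_N)}{\sqrt n}+o^*,\tag{17}$$
*where $\gamma_N(s)=d_v\langle\xi_s,\phi_s'\rangle^2/(\epsilon^*\langle\xi_s',\phi_s'\rangle)$ is uniformly Lipschitz and tends to $\gamma$.*

*Proof:* On $I$ we have $\chi_t\le N^{-c_0}$ for some $c_0\in(0,1/2)$. The claim on $\tau(t)$ follows from (10) and (13).

Call $u\le5L/8$ *inner* if $(\phi_s)_u\ge N^{-c_0/4}$, and *outer* otherwise. At inner positions, the arguments in (9) are within $\tilde O(N^{-c_0})$ of the deterministic ones. By (10), up to $\tilde O(N^{-(1+c_0)/2})$,
$$y^t\big(x^t-f^{\mathsf T}_{\epsilon_t}(y^t)\big)=\mathsf V-\mathsf E,\qquad x^t\big(y^{t+1}-g(x^t)\big)=\mathsf B-\mathsf E.$$
Therefore
$$\eta^t=g'(\xi_s)\frac{\mathsf V-\mathsf E}{\phi_s}+\frac{\mathsf B-\mathsf E}{\xi_s}+o^*.\tag{18}$$
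Multiplying by $\xi_s'$ gives the summands of (15). At outer positions, $\xi_s'\eta^t$ and $\mathsf V,\mathsf B,\mathsf E$ are all $o^*$, by Lemma 4(c) and (10). This proves (16).

For (17), let $t-m\le k<t$. Then
$$\Delta^{k+1}=F_{\epsilon_t}^{\mathsf T}(y^k)-F_{\epsilon_t}^{\mathsf T}(y^{k+1})+\eta^k-\eta^{k+1}.$$
With $\beta=\beta_{t-m}$, the Jacobian here differs from $A_s$ by $\tilde O(\beta^{d_v-2}+\varrho)$, and $\Delta^k=O(\beta^{d_v-1}+\varrho)$. The product is $o^*$ by (12), since $2d_v-3\ge d_v$.

Equation (18) holds with the same $s$ throughout these iterations. Hence $\eta^k-\eta^{k+1}$ is $o^*$ plus a vector of size $O(\varrho)$ supported on outer positions. The matrix $A_s$ maps such a vector to $o^*$, because $(\overline{\phi_s})_i^{\,d_v-1}\le CwN^{-c_0/4}$ whenever $[i,i+w)$ contains an outer position.

Since $mw=o(L)$, iterating and using Lemma 4(a), (b) gives $\Delta^t=\kappa\phi_s'+o^*$ on $u\le L/2$ for some $\kappa$, apart from one such outer vector. That vector pairs to $o^*$ with both $\xi_s$ and $\xi_s'$. By Lemma 1 and (10), $r_1=d_v\langle\xi_s,\Delta^t\rangle+o^*$. Determining $\kappa$ from (14) and (16), where $b_t=o^*$, yields (17). The limit of $\gamma_N$ follows from (1). ∎

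### D. Proof of Theorem 1

*1) The three noise processes.* Each of $W_V,W_B,W_E$ is a sum of independent centered terms of size $\tilde O(N^{-1/2})$. The first two are independent of each other. For each of the three, the left and right versions are independent.

For $\tilde x\le x$, let $y=g(x)$ and $\tilde y=g(\tilde x)$. A binomial computation using (8) gives
$$D\operatorname{Cov}[\hat B(x),\hat B(\tilde x)]=\tilde x\big[d_cx(1-y)\tilde y+(1-x)(\tilde y+\tilde xg'(\tilde x))\big].$$
The other two processes are weighted sums of nested indicators. Writing $Z=XY$, the covariances at lag $s\ge0$ therefore converge to
$$\begin{aligned}\Gamma_V&=\int\Big[d_v\frac{Y'}YZ_s'-\mathbb E[P'P_s']\Big],\\ \Gamma_B&=d_v\int\Big[d_c(1-Y)X'Y_sX_s'+\frac{X'}X(1-X)Z_s'\Big],\\ \Gamma_E&=d_v\int\frac{Z'}Z(1-Z)Z_s'.\end{aligned}$$
Positions $u<w$, where VNs are missing, contribute only $O(N^{-c})$. Using $Z'/Z=X'/X+Y'/Y$ and $Z'-X'=Y'-d_c(1-Y)X'$, we obtain
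$$\Gamma_V+\Gamma_B-\Gamma_E=(p/\epsilon^*)^2\,\Gamma.\tag{19}$$
By Lyapunov's theorem, the finite-dimensional laws of $W_V+W_B$ and of $W_E$ have Gaussian limits.

For tightness, note that $\phi'^2\le C\phi$, since $\phi\ge0$ and $\phi''$ is bounded. Hence $|e''|\le C\phi$, which cancels the denominators in the lattice versions of the covariances above. An increment over distance $d$ thus has variance $O(d+N^{-c})$, and fourth moment $O(d^2)$ when $d\ge N^{-c}$. Over shorter distances the increments are uniformly $o(1)$ by (10). Kolmogorov's criterion shows that all three processes, and hence $G_N$, are tight with continuous limits.

*2) Restarting the decoder.* We want to read $G_N$ from the decoder even beyond the point where it stops. Start with $\delta_t=z/\sqrt n$. Switch to $\delta_t=\varrho$ at the first $t>m$ at which either the last two iterations found no degree-one CN, or some $\tau^{(j)}(t)$ exceeds $\alpha_N+p(S+1)$. By Lemma 6, both waves are then below $s^\dagger=s_N+S+2$.

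After the switch, (14) gives $\langle\xi_{s_t}',\Delta^t\rangle\ge c\varrho$. While $s_t\le s^\dagger$, the weights $\xi'_{s_t}$ on $u\ge1$ are dominated by $C\min\{1,e^{-c(u/w-s^\dagger)}\}$, up to negligible terms. This sequence has normalized sum $O(s_N)$. Since $\sum_t\Delta_u^t\le1$, each wave passes $s^\dagger$ within $O(s_N/\varrho)$ iterations.

Beyond $s_N+1$, Lemma 4(c) gives $\chi_t=O(\varrho)$. The faster wave therefore advances only $O(s_N)=o(L/w)$ in the meantime. Thus Lemma 5 remains valid until both waves have crossed $I$, in steps of size $O(N^{-c})$.

*3) Deconvolution.* Fix $s\in(0,S]$. Take the first $t$ with $\tau(t)\ge\alpha_N+ps$, and delay it by $2m$ if the switch occurred in the preceding $m$ iterations. Then $s_t$ is within $O(N^{-c})$ of a deterministic point $s_N+s+o(1)$. By (17) and tightness, $G_N(s)$ differs by $o(1)$ in probability from a function of the graph and the VN labels.

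By Lemma 1, this function is independent of $W_E$. On the other hand, (15) says
$$(p/\epsilon^*)\,G_N+W_E=W_V+W_B .$$
Take joint characteristic functions at finitely many points of both waves. Up to $o(1)$, the left-hand side factors, and the factor belonging to $W_E$ has a nonvanishing Gaussian limit. Dividing by it and using (19), we find that the two versions of $G_N$ converge on $[0,S]$ to independent Gaussian processes with covariance $\Gamma$. In particular, $\Gamma$ is positive semidefinite, and $\Gamma(0)>0$ because $\int\Gamma>0$.

*4) The first hit time.* Before the switch, (14) and (16) give, for $s_t\in I$,
$$\frac{d_v\epsilon^*\sqrt n}p\Big(\langle\xi_{s_t}',\Delta^t\rangle-b_t\Big)=z-G_N(s_t-s_N)+o(1).$$
The inner product is nonnegative up to negligible terms, and it is zero once the decoder has stopped. Together with (12) and (14), this has three consequences.

- The decoder cannot stop with $s_t\le s_N-h$, since there $b_t\gg\varrho$.
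- It can stop with $s_t>s_N-h$ only where $G_N\ge z-o(1)$.
- A wave beyond $s_N+h$ can visit only points where $G_N\le z+o(1)$.

The maximum over a compact interval of a continuous Gaussian process with positive variance has no atoms [20]. Applying this to intervals with rational endpoints gives $T_j=\inf\{s\ge0:G_j(s)>z\}$ almost surely.

Pass to an almost surely convergent representation and let $h\to0$. On the event $\{T_1,T_2<S\}$, the decoder stops before the switch, with the waves at $s_N+T_j+o(1)$. Lemma 6 then gives both limits in Theorem 1 on this event. Since $\Gamma(s)\to0$, the $T_j$ are almost surely finite, and letting $S\to\infty$ completes the proof. ∎

### E. Proof of Proposition 1

Lemma 1 and (10) also hold for $L=w=1$. By stability of $y_*$, the recursion stops at a point $(x,y)$ within $\tilde O(N^{-1/2})$ of $(x_*,y_*)$. Let $k_i(x)$ be the number of labels below $x$ in CN $i$. The number of remaining VNs minus the number of remaining CNs is
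$$N\hat V(y,\epsilon)+\sum_i(k_i(x)-1)^+-D\hat E(xy).$$
At deterministic arguments its mean is $-DU(x,y;\epsilon)$. By stationarity of $U$, this equals $-z\sqrt Np/\epsilon^*+\tilde O(1)$ at the stopping point.

By (10), which also applies to the middle sum, the three fluctuations may be evaluated at $(x_*,y_*,\epsilon^*)$. Their variances are $Np(1-p)$, $Dv(x_*)$, and $Dp(1-p)$. The first two are independent, and the whole expression is independent of $\hat E$. Deconvolution as above shows that the expression, divided by $\sqrt Np/\epsilon^*$, converges to $\mathcal N(-z,\sigma^2)$. ∎

## V. Numerical Results

The table compares the two sides of (7) using published estimates. The single-wave values of $\nu$ and $\theta$ are from [8]. The value of $\gamma$ is half the two-wave value in [7, Table I]. The constants $p$ and $\sigma^2$ come from (1) and (6), with no fitting.

| $(d_v,d_c)$ | $\gamma$ | $\nu$ | $\theta$ | $p$ | $\sigma^2$ | $2\nu/(\theta\gamma^2)$ | $p\sigma^2$ |
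|---|---|---|---|---|---|---|---|
| $(3,6)$ | 2.155 | 0.338 | 1.28 | 0.407 | 0.263 | 0.114 | 0.107 |
| $(4,8)$ | 2.120 | 0.406 | 1.47 | 0.478 | 0.252 | 0.123 | 0.121 |
| $(5,10)$ | 2.095 | 0.424 | 1.64 | 0.494 | 0.251 | 0.118 | 0.124 |

These estimates concern the semi-structured ensemble under sequential peeling, at $0.013$ to $0.04$ below the threshold. They therefore lie outside the hypotheses of Theorem 1. The agreement to about 6% suggests that (7) can be used there to obtain $\theta$ from $\gamma$ and $\nu$.

## VI. Conclusion

We derived the limit of the two decoding waves for regular SC-LDPC ensembles with polylogarithmic coupling width and chain length, in the critical window over the BEC. The scaling parameters are explicit integrals of the density evolution profile, and they obey a sum rule fixed by the uncoupled ensemble. The Erlang law of [8] arises from the limit as $z\to\infty$, with decay constant $\theta_0$.

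The result on the first hit time holds for every schedule, whereas the result on $r_1$ is proved for parallel peeling. We have not determined whether $\theta=\theta_0$, which an exact Ornstein-Uhlenbeck description would require. Evaluating (5) would settle this and might help to explain the gap observed in [8] for $d_v=3$.

## References

[1] A. Jiménez Felström and K. S. Zigangirov, "Time-varying periodic convolutional codes with low-density parity-check matrix," *IEEE Trans. Inf. Theory*, 1999.

[2] M. Lentmaier, A. Sridharan, D. J. Costello, and K. S. Zigangirov, "Iterative decoding threshold analysis for LDPC convolutional codes," *IEEE Trans. Inf. Theory*, 2010.

[3] S. Kudekar, T. Richardson, and R. Urbanke, "Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC," *IEEE Trans. Inf. Theory*, 2011.

[4] A. Amraoui, A. Montanari, T. Richardson, and R. Urbanke, "Finite-length scaling for iteratively decoded LDPC ensembles," *IEEE Trans. Inf. Theory*, 2009.

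[5] T. Nozaki, K. Kasai, and K. Sakaniwa, "Analytical solution of covariance evolution for regular LDPC codes," arXiv:0901.2838.

[6] A. Dembo and A. Montanari, "Finite size scaling for the core of large random hypergraphs," *Ann. Appl. Probab.*, 2008.

[7] P. M. Olmos and R. Urbanke, "A scaling law to predict the finite-length performance of spatially-coupled LDPC codes," *IEEE Trans. Inf. Theory*, 2015.

[8] R. Sokolovskii, F. Brännström, and A. Graell i Amat, "A refined scaling law for spatially coupled LDPC codes over the binary erasure channel," arXiv:1904.10410.

[9] R. Sokolovskii, A. Graell i Amat, and F. Brännström, "Finite-length scaling of spatially coupled LDPC codes under window decoding over the BEC," arXiv:2003.04421.

[10] R. Sokolovskii, A. Graell i Amat, and F. Brännström, "Finite-length scaling of SC-LDPC codes with a limited number of decoding iterations," arXiv:2203.08880.

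[11] M. Qiu, X. Wu, P. Kang, L. Yang, and J. Yuan, "Recent advances in spatially coupled codes: Overview and outlook," arXiv:2605.11542.

[12] R. El-Khatib and N. Macris, "The velocity of the propagating wave for spatially coupled systems with applications to LDPC codes," arXiv:1701.04318.

[13] M. Stinner, L. Barletta, and P. M. Olmos, "Finite-length scaling based on belief propagation for spatially coupled LDPC codes," arXiv:1604.05111.

[14] T. Sellke, "On the asymptotic distribution of the size of a stochastic epidemic," *J. Appl. Probab.*, 1983.

[15] S. Janson and M. J. Luczak, "Asymptotic normality of the $k$-core in random graphs," *Ann. Appl. Probab.*, 2008.

[16] P. C. Fife and J. B. McLeod, "The approach of solutions of nonlinear diffusion equations to travelling front solutions," *Arch. Ration. Mech. Anal.*, 1977.

[17] C. Méasson, A. Montanari, and R. Urbanke, "Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding," *IEEE Trans. Inf. Theory*, 2008.

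[18] S. Kudekar, T. Richardson, and R. Urbanke, "Wave-like solutions of general one-dimensional spatially coupled systems," arXiv:1208.5273.

[19] M. R. Leadbetter, G. Lindgren, and H. Rootzén, *Extremes and Related Properties of Random Sequences and Processes*. Springer, 1983.

[20] N. D. Ylvisaker, "A note on the absence of tangencies in Gaussian sample paths," *Ann. Math. Statist.*, 1968.
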